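# An Integral Test for the Fundamental Trick

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *fundamental trick* of Walder et al. (2019) estimates the gradient of an expectation from the score and the derivative of the integrand at i.i.d. samples. It needs neither values of the integrand nor a reparameterisation, but it divides by the density, and its variance is often infinite. We determine when this can be repaired. Allow any fixed number of samples, and any rule which reads the score and the derivatives of orders $1,\dots,k$ of a smooth integrand. For a regular density $p$ on $\mathbb R^d$ and scores with envelope $b$, an unbiased estimator with locally bounded variance exists if and only if
$$\int b^2\,(1+|\nabla\log p|)^{d-4k}\,dx<\infty .$$
On a convex body the condition is $d<4k$, so gradients alone suffice exactly up to dimension three. Gaussians require about $d/2$ derivatives, and for logistic tails no number is enough. Whenever any estimator succeeds, an explicit pairwise one does.

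## 1 Introduction

We study Monte Carlo estimates of
$$\mu(f,s)\equiv\partial_\theta\,\mathbb E_{x\sim p(\cdot|\theta)}[f(x)]=\int f\,s\,p\,dx ,\tag{1}$$
where $p=p(\cdot|\theta)$ and $s=\partial_\theta\log p(\cdot|\theta)$ is the score. A vector parameter is treated coordinatewise.

The **log-derivative trick** averages $fs$, and so reads values of $f$. The **reparameterisation trick** reads only $\nabla f$, but needs a velocity field which transports $p(\cdot|\theta)$; see Mohamed et al. (2020) for both. Parmas and Sugiyama (2021) characterise by such fields the single-sample estimators that are linear in $f$ and $\nabla f$. Finding a field takes global knowledge of the score.

The **fundamental trick** of Walder et al. (2019) needs neither values nor a field. It belongs to their family of pairwise estimators
$$M_n(G)=\frac1{n(n-1)}\sum_{i\ne j}G(x_i,x_j)\,s(x_i),\qquad \mathbb E_{z\sim p}[G(x,z)]=f(x)+\text{const},\tag{2}$$
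with $d=1$ and $G(x,z)=\operatorname{sign}(x-z)f'(z)/(2p(z))$.

They note two drawbacks. The first is the factor $1/p$. Each summand has second moment proportional to $\int f'^2/p$, which on the real line is infinite already for $f(x)=x$. The second is that their multivariate representations use mixed derivatives up to order $d$, as well as $f$ itself.

We ask how much of this is unavoidable. *For which densities, and with how many derivatives, can any unbiased estimator of this kind have finite variance?* Theorems 3.1 and 3.2 give the answer, and Table 1 lists some cases.

**Table 1.** The least sufficient order of derivatives, for scores of size $(1+|x|)^\sigma$, $\sigma\ge0$.

| density | least order $k$ |
|---|---|
| bounded above and below on a convex body | $\lfloor d/4\rfloor+1$ |
| $\propto\exp(-(1+\lvert x\rvert^2)^{\beta/2})$, $\beta>1$ | $\big\lfloor \frac d4+\frac{d+2\sigma}{4(\beta-1)}\big\rfloor+1$ |
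| Gaussian | $\lfloor (d+\sigma)/2\rfloor+1$ |
| logistic, or Student with finite mean ($\sigma=0$) | none |

We know of no earlier converse for this problem. Barankin (1949) and Liu and Brown (1993) study the existence of unbiased estimators in statistical models. Krieg et al. (2021) obtain error rates from exact values at i.i.d. points, without imposing unbiasedness.

Several of our tools are classical. The constructions combine the two-point quadrature of Darboux and Obreshkov with the averaging over rays and curves that underlies the formulas of Sobolev and Bogovskii (see Isett et al., 2025). The converses combine an information inequality in the style of Bhattacharyya and van Trees with the interpolation of Kergin (1980) and Micchelli (1980). We prove the versions we need.

**Paper Organisation.** Section 2 treats the simplest case. Section 3 states the theorems and the main tools. Section 4 proves the integral test, and Section 5 the converse on convex bodies. Section 6 works out the Gaussian line, and Section 7 concludes. Technical proofs are in the appendices.

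## 2 A Special Case: Gradients Alone on a Convex Body

Let $p$ be bounded above and away from zero on a convex body $\mathcal X\subset\mathbb R^d$. Put $\lambda(x,z)=\max\{\tau: x+\tau(z-x)\in\mathcal X\}$ and
$$\boxed{G_1(x,z)=\frac{(x-z)^\top}{|\mathcal X|\,p(z)}\Big(\nabla f(x)+\frac{\lambda(x,z)^d-1}{d}\big(\nabla f(z)-\nabla f(x)\big)\Big).}$$

**Lemma 2.1.** (A gradient-only estimator.) *If $f\in C^2(\mathcal X)$ and $s\in L^2(p)$, then $M_n(G_1)$ is unbiased. Its variance is finite if $d\le3$.*

*Proof.* (Of Lemma 2.1.) Let $B$ be a convex body and let $|R(z)|\le C|z-x|$. Substituting $z=x+t(y-x)$ and $\tau=1/t$ gives
$$\int_B\int_0^1R(x+t(y-x))\,\frac{dt}t\,dy=\int R(z)\,\kappa_B(x,z)\,dz,\qquad \kappa_B(x,z)=\int_1^\infty \mathbb 1_B(x+\tau(z-x))\,\tau^{d-1}d\tau. \tag{3}$$
The weight $\kappa_B(x,\cdot)$ vanishes outside the convex hull of $x$ and $B$. It is at most $C|z-x|^{-d}$, where $C$ depends on the diameter of that hull.

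For $B=\mathcal X$ the weight equals $(\lambda^d-1)/d$. Take $R(z)=(z-x)^\top(\nabla f(z)-\nabla f(x))$. The inner integral on the left of (3) is then $f(y)-f(x)-(y-x)^\top\nabla f(x)$. Hence $\mathbb E_zG_1(x,z)=f(x)-\bar f_{\mathcal X}$, where $\bar f_B$ denotes the Lebesgue average of $f$ over $B$. The constant is harmless because $\int sp=0$.

Finally $|G_1|\le C|x-z|^{2-d}$, which for $d<4$ is square integrable in $z$, uniformly in $x$. ∎

Subtracting $\nabla f(x)$ makes the summand smaller when the two samples are close. The same cancellation will control the tails.

## 3 The General Case: Value-Free Estimators

We work in two settings.

- **Whole space.** Here $p=e^{-V}$ on $\mathbb R^d$, with $V\in C^2$. We put $g=1+|\nabla V|$ and assume $\|\nabla^2V\|\le Lg$, the relaxed smoothness condition of Zhang et al. (2020). The envelope $b\ge1$ has Lipschitz logarithm and satisfies $\int(1+|x|)\,b\,p<\infty$.
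- **Convex body.** Here $p$ is as in Section 2, and $g=b=1$.

**Definition 3.1.** (Integrands and scores.) Put
$$\|f\|_N=\max_{1\le|\alpha|\le N}\sup|\partial^\alpha f|,\qquad \|s\|'_N=\max_{|\alpha|\le N}\sup\frac{|\partial^\alpha s|}{b\,g^{|\alpha|}} .$$
Let $\mathcal F$ consist of the smooth $f$, modulo constants, for which every $\|f\|_N$ is finite. Let $\mathcal S$ consist of the smooth $s$ with $\int sp=0$ for which every $\|s\|'_N$ is finite. A *ball* in $\mathcal F\times\mathcal S$ is a set $\{\|f-f_0\|_N\le\varepsilon,\ \|s-s_0\|'_N\le\varepsilon\}$ with $\varepsilon>0$.

Scores may thus vary on the same length scale $1/g$ as the density. Each $s\in\mathcal S$ is the score at $\theta=0$ of the family proportional to $p\,(1+\tanh\theta s)$.

**Definition 3.2.** (Value-free estimator.) Let $k\ge1$. A *value-free estimator of order $k$* is a measurable function $T$ of i.i.d. samples $X=(x_1,\dots,x_n)$ from $p$, an independent random seed, and the numbers
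$$s(x_i),\qquad \partial^\alpha f(x_i)\quad(1\le|\alpha|\le k).$$
It may depend on $p$ in any way. We say that *order $k$ suffices* if, for some $n$, some such $T$ is unbiased for (1) on $\mathcal F\times\mathcal S$ and has bounded second moment on some ball.

**Theorem 3.1.** (The integral test.) *On the whole space, order $k$ suffices if and only if*
$$\boxed{\int_{\mathbb R^d}b^2\,g^{\,d-4k}\,dx<\infty .}\tag{4}$$
*In that case there is an unbiased value-free pairwise estimator of order $k$ such that, for all $n\ge2$ and all $(f,s)$,*
$$\mathbb V[M_n(G)]\le \frac{C(p,k)}n\,\|f\|_{2k}^2\int s^2g^{\,d-4k}\,dx .\tag{5}$$

**Theorem 3.2.** (The critical dimension.) *On a convex body, order $k$ suffices if and only if $d<4k$. In that case a pairwise estimator again satisfies (5).*

**Theorem 3.3.** (No higher moments.) *On the whole space, let $q>2$. No unbiased value-free estimator, of any order, has $\mathbb E|T|^q$ bounded on a ball.*

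For continuous rules, the failure occurs at individual problems.

**Corollary 3.4.** (Infinite variance is generic.) *Suppose that order $k$ does not suffice. Let $T$ be unbiased, value-free of order $k$, and continuous in the observed numbers. Then $\mathbb V[T]=\infty$ on a dense $G_\delta$ subset of $\mathcal F\times\mathcal S$.*

*Proof.* (Of Corollary 3.4.) The sets $\{\mathbb ET^2\le m\}$ are closed by Fatou's lemma, and they contain no ball. Apply Baire's theorem in the Fréchet space $\mathcal F\times\mathcal S$. ∎

Below, the constants $c,C>0$ may depend on $p,b,d,k$. In the converses they may also depend on $n$, the estimator and the ball.

### 3.1 A representation of order $k$

For a pair $(x,z)$ let $u(t)=f(x+t(z-x))$. Define $Q(x,z)$ and $R(x,z)$ as the values of
$$\sum_{j=1}^k(-1)^{j-1}\big[\psi^{(2k-1-j)}u^{(j)}\big]_0^1$$
for the respective polynomials
$$\psi_Q(t)=\frac{t^{k-1}(t-1)^k}{(2k-1)!},\qquad \psi_R(t)=\frac{k\,t^{k-1}(t-1)^{k-1}}{(2k-1)!}.$$
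Both use only derivatives of orders $1,\dots,k$ at $x$ and $z$, in the single direction $z-x$. For a convex body $B$ put
$$\boxed{w_B(x,z)=-\frac{\mathbb 1_B(z)\,Q(x,z)+\kappa_B(x,z)\,R(x,z)}{|B|}.}$$

**Lemma 3.5.** (Representation.) *We have $\int w_B(x,z)\,dz=f(x)-\bar f_B$. The function $w_B(x,\cdot)$ vanishes outside the convex hull of $x$ and $B$, and*
$$|w_B(x,z)|\le C\|f\|_{2k}\big(\mathbb 1_B(z)+|z-x|^{2k-d}\big),$$
*where $C$ depends on $|B|$ and the diameter of the hull.*

*Proof.* (Of Lemma 3.5.) Both polynomials vanish to order at least $k-1$ at $0$ and $1$. Also $\psi_Q^{(2k-1)}=1$ and $\psi_R^{(2k-1)}=0$. Repeated integration by parts therefore gives
$$\int_0^1\psi_Q\,u^{(2k)}=Q(x,z)-f(z)+f(x),\qquad\int_0^1\psi_R\,u^{(2k)}=R(x,z).\tag{6}$$
The second identity shows that $|R|\le C\|f\|_{2k}|z-x|^{2k}$, which gives the bound on $w_B$.

Now let $u$ belong to the pair $(x,y)$. Rescaling the second identity gives
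$$\frac{R(x,x+t(y-x))}{t}=\frac{k}{(2k-1)!}\int_0^t\tau^{k-1}(\tau-t)^{k-1}u^{(2k)}(\tau)\,d\tau .$$
Its integral over $t\in[0,1]$ is $-\int_0^1\psi_Qu^{(2k)}$. Thus
$$f(y)-f(x)=Q(x,y)+\int_0^1R(x,x+t(y-x))\,\frac{dt}t .\tag{7}$$
Average over $y\in B$ and apply (3). ∎

Since $M_n(G)$ is a U-statistic of degree two,
$$\mathbb V[M_n(G)]\le\tfrac2n\,\mathbb E[G(x,z)^2s(x)^2]\tag{8}$$
(Hoeffding, 1948). Taking $G=w_{\mathcal X}(x,z)/p(z)$ proves the positive half of Theorem 3.2, because $|z-x|^{2k-d}$ is locally square integrable when $d<4k$.

### 3.2 Two tools for the converses

A *kernel* is a smooth function $\Phi(y,z)$. We write $(f\otimes s)(y,z)=f(y)s(z)$ and $\mu(\Phi)=\int\Phi(x,x)\,p(x)\,dx$.

The *data* of a function $f$ at $X$ are the numbers $\partial^\alpha f(x_i)$ with $1\le|\alpha|\le k$. The data of a kernel are those of the functions $\Phi(\cdot,x_1),\dots,\Phi(\cdot,x_n)$.

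Finite families $(f_i)_{i\ge1}$ and $(s_j)_{j\ge1}$ *fit* a ball with centre $(f_0,s_0)$ if it contains $(f_0+\sum u_if_i,\ s_0+\sum v_js_j)$ whenever all $|u_i|,|v_j|\le1$.

**Lemma 3.6.** (Information bound.) *Let $q\ge2$ and $1/q+1/q'=1$. Let $T$ be unbiased and value-free of order $k$, with $\mathbb E|T|^q\le M^q$ on a ball which $(f_i)$ and $(s_j)$ fit. Let $\Phi$ lie in the span of the $f_i\otimes s_j$. Let $\Delta(X)$ be the least Frobenius norm of a matrix $A$ for which $\sum A_{ij}f_i\otimes s_j$ has the data of $\Phi$ at $X$. Then*
$$|\mu(\Phi)|\le c_0M\,(\mathbb E\Delta^{q'})^{1/q'},$$
*where $c_0$ is an absolute constant.*

For a polynomial $P$, let $|P|$ denote the Euclidean norm of its coefficients.

**Lemma 3.7.** (Kergin interpolation of derivatives.) *Let $h$ be smooth and vanish outside $B(0,2)$. Let $x_1,\dots,x_m$ lie in the closed unit ball. Some polynomial $P$ of degree at most $mk$ has the data of $h$ at these points and satisfies $|P|\le C\|h\|_{mk+d+1}$. The constant does not depend on the points.*

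Both lemmas are proved in Appendix A. We also fix a smooth even $\phi:\mathbb R^d\to[0,1]$ which equals $1$ on $B(0,1/2)$ and vanishes outside $B(0,1)$.

## 4 Densities on the Whole Space

### 4.1 Case of a convergent integral

The estimator pairs $x$ only with points $z$ lying uphill from it, or in a fixed central region. Uphill, the ratio $p(x)/p(z)$ decays over the distance $1/g(x)$, and over that distance $R$ is small.

The function $\log g$ is $L$-Lipschitz, so
$$|\nabla V(y)-\nabla V(x)|\le(e^{L|y-x|}-1)\,g(x).$$
Fix $\delta\in(0,1]$ with $e^{3L\delta}\le1.1$, and let $K=\{|\nabla V|<1\}$. Define
$$x^+=x-2\delta\,\frac{\nabla V(x)}{|\nabla V(x)|}\quad(x\notin K),\qquad x^+=x\quad(x\in K).$$

**Lemma 4.1.** (The uphill cone.) *Let $x\notin K$, and let the unit vector $\omega$ be within $30^\circ$ of $-\nabla V(x)$. Then $\omega^\top\nabla V\le-g(x)/4$ on $B(x,3\delta)$. In particular,*
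$$p(x)/p(z)\le e^{-g(x)|z-x|/4}\tag{9}$$
*for $z$ in the convex hull of $x$ and $B(x^+,\delta)$. Moreover $p\le Ce^{-\delta g/4}$ on all of $\mathbb R^d$.*

*Proof.* (Of Lemma 4.1.) Outside $K$ we have $|\nabla V|\ge g/2$, and $\sqrt3/4-1/10>1/4$. This gives the first claim. The ball $B(x^+,\delta)$ subtends a half-angle of $30^\circ$ at $x$, which gives (9).

For $x\notin K$, (9) shows that $p\ge p(x)e^{\delta g(x)/4}$ on $B(x^+,\delta)$. For $x\in K$, we have $g(x)<2$ and $p\ge c\,p(x)$ on $B(x,\delta)$. Each ball has probability at most one, which gives the last claim. ∎

*Proof.* (Of Theorem 3.1, sufficiency.) Since $b,g\ge1$, condition (4) forces $d<4k$. It also forces $K$ to be bounded, because the integrand is bounded below on the unit neighbourhood of $K$.

Set $x^{(0)}=x$ and $x^{(j+1)}=(x^{(j)})^+$. Each step outside $K$ lowers $V$ by at least $\delta g/2\ge\delta$. As $V$ is bounded below by Lemma 4.1, the sequence reaches $K$.

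Let $\gamma_x$ be the unit-speed polygon through $x^{(1)},x^{(2)},\dots$ up to that point, continued straight to the origin. Put
$$J_x(z)=\frac1{|B(0,\delta)|}\int\gamma_x'(t)\,\mathbb 1\{|z-\gamma_x(t)|<\delta\}\,dt,$$
$$\boxed{G(x,z)=\frac{w_{B(x^+,\delta)}(x,z)-J_x(z)^\top\nabla f(z)}{p(z)}.}$$
Differentiating $\bar f_{B(\gamma_x(t),\delta)}$ in $t$ shows that $\int J_x^\top\nabla f=\bar f_{B(0,\delta)}-\bar f_{B(x^+,\delta)}$. By Lemma 3.5, $\mathbb E_zG(x,z)=f(x)-\bar f_{B(0,\delta)}$, as (2) requires.

*The cone term.* For $x\notin K$, Lemma 3.5 and (9) give
$$p(x)\int\frac{w_{B(x^+,\delta)}(x,z)^2}{p(z)}\,dz\le C\|f\|_{2k}^2\int_0^\infty t^{4k-d-1}e^{-g(x)t/4}\,dt\le C\|f\|_{2k}^2\,g(x)^{d-4k}.$$
The final bound also holds for $x\in K$, where $g(x)$ and $p(x)/p(z)$ are bounded.

*The path term.* Consider a nontrivial edge $[x^{(j)},x^{(j+1)}]$ with $j\ge1$. Any point within $\delta$ of it is reached from $B(x^{(j)},\delta)$ by moving along $-\nabla V(x^{(j)})$ inside $B(x^{(j)},3\delta)$. This move lowers $V$. So (9), applied at $x^{(j-1)}$, bounds $V$ at that point by
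$$V(x^{(j-1)})-\tfrac\delta4\,g(x^{(j-1)})\le V(x)-\tfrac\delta4\,g(x)-\tfrac\delta2\,(j-1).$$
The last edge of $\gamma_x$ stays in a fixed bounded set. Minkowski's inequality and a geometric sum now give
$$\Big(\int\frac{|J_x|^2}p\Big)^{1/2}\le C\int\sup_{B(\gamma_x(t),\delta)}e^{V/2}\,dt\le C\big(1+p(x)^{-1/2}e^{-\delta g(x)/8}\big).\tag{10}$$
By Lemma 4.1, $p(x)\int|J_x|^2/p\le Ce^{-\delta g(x)/4}\le Cg(x)^{d-4k}$.

Together these estimates give $p(x)\,\mathbb E_z[G(x,z)^2]\le C\|f\|_{2k}^2\,g(x)^{d-4k}$. Then (8) yields (5). ∎

If $p$ is log-concave, $\gamma_x$ may simply be the segment from $x^+$ to $0$. Indeed $m(t)=\sup_{B(tx^+,\delta)}V$ is convex, and $V(y)\ge c|y|-C$. For large $|x^+|$ this gives $m(t)\le m(1)-c'(1-t)|x^+|$, which again implies (10). The estimator then evaluates $p$ and $\nabla\log p$ only at the samples.

### 4.2 Case of a divergent integral

We place a small test problem in each of many cells of radius $1/g$. Such a problem is invisible unless two samples fall in its cell.

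*Proof.* (Of Theorem 3.1, necessity.) Suppose $T$ is unbiased with bounded second moment on a ball of index $N$. Since $\log(b^2g^{d-4k})$ is Lipschitz, it is enough to bound $\sum_a b(a)^2g(a)^{d-4k}$ uniformly over finite sets of points $a\in8\mathbb Z^d$. Fix such a set. The balls $B(a,4)$ are disjoint.

*Cells.* For each $a$ put $r=1/(3g(a))$. Choose at least $c\,g(a)^d$ disjoint cells $D=B(\xi,3r)$ in $B(a,1)$. The density varies by a bounded factor on each cell. Define
$$f_D(y)=\phi\Big(\frac{y-\xi}r\Big),\qquad s_D(z)=\phi\Big(\frac{4(z-\xi)}r\Big)-\nu_D\,\phi\Big(\frac{4(z-\xi-2re_1)}r\Big),$$
where $\nu_D\asymp1$ is chosen so that $\int s_Dp=0$.

The function $f_D$ equals $1$ near the first bump of $s_D$ and $0$ near the second. Hence $\mu(f_D,s_D)\ge c\,\mathbb P(D)$. For the same reason, $f_D\otimes s_D$ has zero data unless $D$ contains at least two samples.

*Families.* For a small $\varepsilon'>0$, take the integrands
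$$\varepsilon'r^Nf_D\qquad\text{and}\qquad\varepsilon'(y-a)^\alpha\,\phi\big((y-a)/4\big),\quad|\alpha|\le2k,$$
and the scores $\varepsilon'b(a)s_D$. Their supports overlap boundedly. They therefore fit the ball for an $\varepsilon'$ independent of the finite set. We apply Lemma 3.6 to
$$\Phi=\sum_D\lambda_D\,f_D\otimes s_D,\qquad\lambda_D=\frac{b(a)^2r^{4k}}{\mathbb P(D)} .$$
With $S=\sum_Db(a)^2r^{4k}$, we have $\mu(\Phi)\ge cS$.

*Matching the data.* The matrix $A$ has one column for each cell. We choose it as follows.

1. If $D$ contains fewer than two samples, the column is zero.
2. If $D$ contains exactly two samples and $B(a,4)$ contains no others, apply Lemma 3.7 at scale $3r$. It gives a polynomial $P(y-a)$ of degree at most $2k$, with $|P|\le Cr^{-2k}$, which has the data of $f_D$ at these two samples. Then $P(y-a)\phi((y-a)/4)$ has the data of $f_D$ at every sample. The column has norm at most $C\lambda_Dr^{-2k}/b(a)$.
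3. Otherwise keep $f_D$ itself. The column has norm at most $C\lambda_Dr^{-N}/b(a)$.

Case 2 has probability at most $n^2\mathbb P(D)^2$. Case 3 has probability at most $n^3\mathbb P(D)^2\,\mathbb P(B(a,4))$. By Lemma 4.1, $\mathbb P(B(a,4))\le Ce^{-cg(a)}\le Cr^{2N}$. Therefore
$$\mathbb E\Delta^2\le C\sum_D\lambda_D^2\,b(a)^{-2}\,\mathbb P(D)^2\,r^{-4k}=CS .$$
Lemma 3.6 gives $S\le C\sqrt S$, so $S\le C$. Since $S\ge c\sum_ab(a)^2g(a)^{d-4k}$, this proves (4). ∎

*Proof.* (Of Theorem 3.3.) Suppose the $q$th moment is bounded on a ball of index $N$. Take $\Phi=f_D\otimes s_D$ for a single cell, and keep $f_D$ whenever $D$ contains at least two samples. Lemma 3.6 gives $\mathbb P(D)\le Cg(a)^N\mathbb P(D)^{2/q'}$, that is,
$$g(a)^N\,\mathbb P(D)^{1-2/q}\ge c .$$
As $\mathbb P(D)\le Ce^{-cg(a)}$, the left side is at most $C\,\mathbb P(D)^{1/2-1/q}$. This tends to zero as $|a|\to\infty$, a contradiction. ∎

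## 5 The Converse on a Convex Body

Here there are no tails, and the score is smooth at a fixed scale. The obstruction comes from close pairs of samples. At $d=4k$ the argument has to combine many scales.

Rescale so that $\mathcal X\subset B(0,1/2)$. For $n$ distinct points $X$, let $\mathcal N_X(\Phi)$ be the least norm of a polynomial kernel which has the data of $\Phi$ and has degree at most $nk$ in each of $y$ and $z$. This is a seminorm. Let $\Phi_r(y,z)=\phi((y-z)/r)$.

**Lemma 5.1.** (Cost of imitating a narrow kernel.) *Let $d\ge4k$ and $n\ge4$. Then*
$$\mathbb E\,\mathcal N_X(\Phi_r)^2\le C\log(1/r)\qquad(0<r\le1/2).$$
*For every kernel $\Phi$, moreover, $(\mathbb E\,\mathcal N_X(\Phi)^2)^{1/2}$ is at most a constant times the $C^{nk+d+1}$ norm of $\Phi$ on $B(0,2)^2$.*

The proof is in Appendix B.

*Proof.* (Of Theorem 3.2, necessity.) Let $d\ge4k$, and suppose $T$ is unbiased with bounded second moment on a ball. We may assume $n\ge4$. Append an independent sample $x_{n+1}$ to $X$, and call the result $X'$.

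*Step 1: combining scales.* Put
$$\Phi=\frac1S\sum_{j=j_0}^{j_1}\frac{\Phi_{2^{-j}}}j,\qquad S=\sum_{j=j_0}^{j_1}\frac1j .$$
Then $\mu(\Phi)=1$. For a large fixed $j_0$, we also have $\iint\Phi(y,z)p(y)p(z)\le C2^{-j_0d}\le1/4$.

The data of $\Phi_r$ vanish unless some distance between samples lies in $(r/2,r)$. So at most $\binom{n+1}2$ terms of $\Phi$ have nonzero data at $X'$. By Cauchy–Schwarz and Lemma 5.1,
$$\mathbb E\,\mathcal N_{X'}(\Phi)^2\le\frac C{S^2}\sum_{j=j_0}^{j_1}\frac j{j^2}=\frac CS .$$
Fix $\eta>0$. Take $j_1$ large, and approximate $\Phi$ by a polynomial using the second part of Lemma 5.1. This gives a polynomial kernel, still called $\Phi$, with
$$\mathbb E\,\mathcal N_{X'}(\Phi)^2\le\eta,\qquad \mu(\Phi)-\iint\Phi(y,z)p(y)p(z)\ge\tfrac12 .$$

*Step 2: centring.* The kernel $\tilde\Phi(y,z)=\Phi(y,z)-\mathbb E\,\Phi(y,x_{n+1})$ is a finite sum of products $f\otimes s$ with $s\in\mathcal S$. It satisfies $\mu(\tilde\Phi)\ge1/2$.

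Let $\Psi$ attain $\mathcal N_{X'}(\Phi)$. Then
$$\Psi_1(y,z)=\mathbb E\big[\Psi(y,z)-\Psi(y,x_{n+1})\,\big|\,X\big]$$
has the data of $\tilde\Phi$ at $X$, and $\mathbb E|\Psi_1|^2\le C\eta$ by Jensen's inequality.

Let $\chi_X(z)$ be the multiple of $\prod_{i\le n}|z-x_i|^2$ with $\int\chi_Xp=1$. Its coefficients are bounded, by compactness of $\mathcal X^n$. The kernel
$$\Psi_2(y,z)=\Psi_1(y,z)-\chi_X(z)\int\Psi_1(y,z')\,p(z')\,dz'$$
has the same data as $\Psi_1$, has bounded degree, and has mean zero in $z$. Also $\mathbb E|\Psi_2|^2\le C\eta$.

*Step 3: the contradiction.* Take as families the monomials $y^\alpha$ and the centred monomials $z^\beta-\int z^\beta p$ up to that degree. Scale them, independently of $\eta$, to fit the ball of half the radius. Adjoin the factors of $\tilde\Phi$, scaled down enough that the enlarged families fit the original ball.

The kernel $\Psi_2$ shows that $\mathbb E\Delta^2\le C\eta$. Lemma 3.6, applied to $\tilde\Phi$, gives $1/2\le C\sqrt\eta$. This is false for small $\eta$. ∎

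## 6 Illustrative Example

**Toy Problem.** Let $p$ be the standard Gaussian on $\mathbb R$, so that $g=1+|x|$. With $b=(1+|x|)^\sigma$, test (4) reads $2k>1+\sigma$. In one dimension we can apply (7) directly with $y=0$. Let $e(x,z)=\operatorname{sign}(x)$ if $z$ lies between $0$ and $x$, and $e(x,z)=0$ otherwise.

**One Derivative.** Identity (7) gives
$$G(x,z)=xf'(x)+e(x,z)\,\frac{f'(z)-f'(x)}{p(z)} .$$
For $|s|\le1$, the last term multiplied by $s(x)$ has second moment at most
$$2\|f''\|_\infty^2\int_0^\infty\!\!\int_0^\infty t^2e^{-zt-t^2/2}\,dz\,dt=2\|f''\|_\infty^2 .$$
For the location score $s(x)=x$, the integrand acquires a factor $(z+t)^2$, and the integral diverges logarithmically at $t=0$. Theorem 3.1 shows that no other first-order estimator handles the class of scores with linear growth.

**Two Derivatives.** Now $Q(x,0)$ contains the unobserved number $f'(0)$, which we write as $\int_0^1(f'(z)-(1-z)f''(z))\,dz$. This gives
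$$\begin{aligned}G(x,z)={}&\frac{2x}3f'(x)-\frac{x^2}6f''(x)+\frac x3\,\mathbb 1_{[0,1]}(z)\,\frac{f'(z)-(1-z)f''(z)}{p(z)}\\&+\frac{e(x,z)}{p(z)}\Big[\frac23\big(f'(z)-f'(x)\big)-\frac{z-x}3\big(f''(z)+f''(x)\big)\Big].\end{aligned}$$
By (6), the bracket has absolute value at most $\|f^{(4)}\|_\infty|z-x|^3/18$. The last term multiplied by $s(x)=x$ therefore has second moment at most
$$\frac{2\|f^{(4)}\|_\infty^2}{18^2}\int_0^\infty\!\!\int_0^\infty(z+t)^2\,t^6e^{-zt-t^2/2}\,dz\,dt=\frac{34}{81}\,\|f^{(4)}\|_\infty^2 .$$
The other terms are bounded by polynomials in $|x|$, so the variance is finite.

## 7 Conclusion

The inverse density and the high derivatives in the work of Walder et al. are two aspects of one condition. Derivatives of $f$ can compensate both for dimension and for tails, at the rate given by (4). Within this model, nonlinear rules and interactions of more than two samples never rescue a case in which pairs fail.

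The converses concern a fixed number of samples from $p$, with the score known only at those samples. They do not cover random sample sizes or narrower classes of scores. We have not optimised the dependence of (5) on the dimension, and we claim no advantage over the log-derivative trick when values of $f$ are available.

## References

Barankin, E. W. (1949). Locally best unbiased estimates. *Ann. Math. Statist.* 20.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Isett, P., Mao, Y., Oh, S.-J., and Tao, Z. (2025). Integral formulas for under/overdetermined differential operators via recovery on curves and the finite-dimensional cokernel condition I. arXiv:2509.04617.

Kergin, P. (1980). A natural interpolation of $C^K$ functions. *J. Approx. Theory* 29.

Krieg, D., Novak, E., and Sonnleitner, M. (2021). Recovery of Sobolev functions restricted to iid sampling. arXiv:2108.02055.

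Liu, R. C. and Brown, L. D. (1993). Nonexistence of informative unbiased estimators in singular problems. *Ann. Statist.* 21.

Micchelli, C. A. (1980). A constructive approach to Kergin interpolation in $\mathbb R^k$. *Rocky Mountain J. Math.* 10.

Mohamed, S., Rosca, M., Figurnov, M., and Mnih, A. (2020). Monte Carlo gradient estimation in machine learning. *JMLR* 21.

Parmas, P. and Sugiyama, M. (2021). A unified view of likelihood ratio and reparameterization gradients. *AISTATS*.

Walder, C., Roussel, P., Ong, C. S., Nock, R., and Sugiyama, M. (2019). New tricks for estimating gradients of expectations. arXiv:1901.11311.

Zhang, J., He, T., Sra, S., and Jadbabaie, A. (2020). Why gradient clipping accelerates training. *ICLR*.

## Appendix A: Proofs for Section 3

*Proof.* (Of Lemma 3.6.) Let $\pi$ be a probability density which is the square of a smooth function supported in $[-\frac12,\frac12]$. Put $\zeta=\pi'/\pi$ and $c_0=\int\zeta^2\pi<\infty$. Then $\int\zeta\pi=0$ and $\int t\,\zeta(t)\pi(t)\,dt=-1$.

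Fix the sample and the seed, and write $T(u,v)$ for the output on $(f_0+\sum u_if_i,\ s_0+\sum v_js_j)$. Let $U,U'$ have independent coordinates with density $\pi$. For almost every sample and seed, $T(u,v)$ is square integrable over $|u_i|,|v_j|\le1$. Hence
$$\bar T(u,v)=\mathbb E_{U,U'}T(u+U,v+U')$$
is smooth near the origin. Define
$$\tau_{ij}=\partial_{u_i}\partial_{v_j}\bar T(0,0)=\mathbb E_{U,U'}\big[T(U,U')\,\zeta(U_i)\,\zeta(U'_j)\big].$$
This random matrix has three properties.

1. Unbiasedness, bilinearity of $\mu$ and Fubini's theorem give $\mathbb E\tau_{ij}=\mu(f_i,s_j)$.
2. The products $\zeta(U_i)\zeta(U'_j)$ are orthogonal and have $L^2$ norm $c_0$. The inequalities of Bessel and Jensen give $\mathbb E\|\tau\|_F^q\le(c_0M)^q$.
3. Let $D_1u$ be the data of $\sum u_if_i$, and let $D_2v$ be the values of $\sum v_js_j$ at $X$. Then $T$, and hence $\bar T$, is constant along $\ker D_1\times\ker D_2$. So $\tau=D_1^\top\Gamma D_2$ for some matrix $\Gamma$. It follows that $\langle A,\tau\rangle$ depends only on $D_1AD_2^\top$, which is the data of $\sum A_{ij}f_i\otimes s_j$.

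Let $A^0$ be a matrix representing $\Phi$. By property 1, $\mu(\Phi)=\mathbb E\langle A^0,\tau\rangle$. By property 3, $|\langle A^0,\tau\rangle|\le\Delta\|\tau\|_F$. Hölder's inequality and property 2 complete the proof. ∎

*Proof.* (Of Lemma 3.7.) Write $h(y)=\int\hat h(\xi)e^{i\xi^\top y}d\xi$, so that
$$|\hat h(\xi)|\le C\|h\|_{mk+d+1}(1+|\xi|)^{-mk-d-1}.$$
Let $P_\xi'$ be the Hermite interpolant of $ie^{it}$ at the nodes $\xi^\top x_l$, each repeated $k$ times. Let $P_\xi$ be its antiderivative with $P_\xi(0)=0$. Then $P_\xi(\xi^\top y)$ has degree at most $mk$ and has the data of $e^{i\xi^\top y}$.

All divided differences of $ie^{it}$ at real nodes have modulus at most one. Newton's formula therefore bounds $P_\xi(\xi^\top y)$ by $C(1+|\xi|)^{mk}$ for $|y|\le1$. Take $P(y)=\operatorname{Re}\int\hat h(\xi)P_\xi(\xi^\top y)\,d\xi$. ∎

## Appendix B: Proof of Lemma 5.1

We start with the second claim. The polynomial
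$$\prod_{l\ne j}\Big(1-\frac{(z-x_j)^\top(x_l-x_j)}{|x_l-x_j|^2}\Big)$$
equals $1$ at $x_j$ and $0$ at the other samples. Its norm is at most $C\prod_{l\ne j}|x_l-x_j|^{-1}$, which is square integrable because $d>2$. Multiply it by the interpolant of $\Phi(\cdot,x_j)\phi(\cdot/2)$ from Lemma 3.7, and sum over $j$. This proves the second claim.

For the first claim, put $h_j=\Phi_r(\cdot,x_j)$. We match these functions one sample at a time, except that we treat isolated pairs together. A pair is *isolated* if its points are less than $r$ apart and every other sample is more than $4r$ from both.

Fix a sample, the *anchor*. Label it $x_1$ and translate it to the origin, which changes polynomial norms by a bounded factor. Order the others so that the distances $\rho_l=|x_l|$ satisfy $0=\rho_1<\rho_2\le\dots\le\rho_n\le1$. Put $\hat\rho_l=\max(\rho_l,r)$, and $\omega_l=x_l/\rho_l$ for $l\ge2$.

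Let $\vartheta_m$ be the volume of the parallelepiped spanned by $\omega_2,\dots,\omega_m$, so that $\vartheta_2=1$. Define
$$H=\prod_{l=1}^n\hat\rho_l^{-k},\qquad\Lambda=\min_{m\in\{2,3,4\}}\ \vartheta_m^{-1}\prod_{l>m}\rho_l^{-1}.$$

**Step 1: the variable $y$.** *The data of $h_1$ are matched by a polynomial of degree at most $nk$ and norm at most $CH$. If $\{x_1,x_2\}$ is isolated, the data of $h_2-h_1$ are matched with norm at most $CHr/\rho_3$.*

For $h$ vanishing outside $B(0,\rho)$, call $\|h(\rho\,\cdot)\|_{nk+d+1}$ its *size at scale $\rho$*. The function $h_1$ has bounded size at scale $\hat\rho_1=r$. We pass from scale $\hat\rho_m$ to scale $\hat\rho_{m+1}$ without changing the data.

If $\hat\rho_{m+1}\le2\hat\rho_m$, keep the current function. Otherwise apply Lemma 3.7 at scale $\hat\rho_m$ to the points $x_1,\dots,x_m$, and multiply the resulting polynomial by $\phi(\cdot/\hat\rho_{m+1})$. The data at the first $m$ points are preserved, and the data at the others remain zero. In both cases the size grows by a factor of at most $C(\hat\rho_{m+1}/\hat\rho_m)^{mk}$.

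A last application of Lemma 3.7, at scale $\hat\rho_n$, gives a polynomial of norm at most
$$C\,\hat\rho_n^{-nk}\prod_{m<n}(\hat\rho_{m+1}/\hat\rho_m)^{mk}=CH .$$

For an isolated pair, $h_2-h_1$ is odd under the map $y\mapsto x_2-y$, which exchanges $x_1$ and $x_2$. We may therefore replace its two-point interpolant $P$ by $(P(y)-P(x_2-y))/2$. This cancels the terms of degree $2k$. The size at scale $\rho_3$ is then at most $C(\rho_3/r)^{2k-1}$ rather than $C(\rho_3/r)^{2k}$. The remaining steps are unchanged.

**Step 2: the variable $z$.** *There is a polynomial $\ell_1$, equal to $1$ at $x_1$ and $0$ at the other samples, with $|\ell_1|\le C\Lambda/\rho_2$. If $\{x_1,x_2\}$ is isolated, there is also a polynomial $\ell_{12}$, equal to $1$ on the pair and $0$ at the other samples, with $|\ell_{12}|\le C\Lambda/\rho_3$. Both have degree less than $n$.*

Let $m$ attain the minimum in $\Lambda$, and put $\Pi(z)=\prod_{l>m}(1-\omega_l^\top z/\rho_l)$. We use polynomials of the form $(1+v^\top z)\Pi(z)$. The slopes $v^\top\omega_2,\dots,v^\top\omega_m$ can be prescribed freely, with $|v|$ at most $C/\vartheta_m$ times the largest of their absolute values.

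For $\ell_1$, take the slopes $-1/\rho_l$. For $\ell_{12}$, change the slope along $\omega_2$ to $(\Pi(x_2)^{-1}-1)/\rho_2$. This slope is $O(1/\rho_3)$, because each factor of $\Pi(x_2)$ is within $\rho_2/\rho_3\le1/4$ of one.

**Step 3: assembly.** If $\rho_2\ge r$, then $h_1$ has zero data and the anchor contributes nothing. If $\rho_2<r$ and the pair is not isolated, then $\rho_3\le5r$, and we use $h_1\otimes\ell_1$. For an isolated pair we use, once only,
$$h_1\otimes\ell_{12}+(h_2-h_1)\otimes(\ell_{12}-\ell_1).$$
The sum of these kernels over the anchors has the data of $\Phi_r$. Now replace the first factors by the polynomials of Step 1. It follows that $\mathcal N_X(\Phi_r)$ is at most a constant times the sum, over the anchors, of
$$W=\mathbb 1\{\rho_2<r\}\,\frac{r\,H\Lambda}{\rho_2\,\hat\rho_3}.$$

**Step 4: integration.** We have
$$W^2\le\mathbb 1\{\rho_2<r\}\;r^{2-4k}\rho_2^{-2}\;\hat\rho_3^{-2k-2}\;\Lambda^2\prod_{l\ge4}\rho_l^{-2k}.$$
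Since $p$ is bounded, it is enough to integrate this against $\prod_{l\ge2}\rho_l^{d-1}d\rho_l\,d\omega_l$ over ordered radii. The bounds on $\Lambda$ below do not involve $\rho_2$, so the $\rho_2$ integral is at most $r^{d-4k}\le1$.

*When $k\ge2$.* Use $\Lambda^2\le\prod_{l\ge3}\rho_l^{-2}$, and note that $d\ge2k+4$. The $\rho_3$ integral is at most $\int_0^1d\rho/\max(\rho,r)=1+\log(1/r)$. Each later integral is at most $\int_0^1\rho^{d-2k-3}d\rho\le1$.

*When $k=1$.* Multiply the bounds on $\Lambda$ for $m=3$ and $m=4$ to get
$$\Lambda^2\le(\vartheta_3\vartheta_4)^{-1}\,\rho_4^{-1}\prod_{l\ge5}\rho_l^{-2}.$$
For a subspace $E$, the function $\operatorname{dist}(\omega,E)^{-t}$ is integrable on the sphere when $t<\operatorname{codim}E$. Now
$$\vartheta_3\vartheta_4=\operatorname{dist}(\omega_3,\mathbb R\omega_2)^2\,\operatorname{dist}\big(\omega_4,\operatorname{span}(\omega_2,\omega_3)\big),$$
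and $d\ge4$. So the angular integral is finite.

Each $l\ge5$ contributes at most $\int_{\rho_4}^1\rho^{d-5}d\rho\le\log(1/\rho_4)$. The $\rho_4$ integral is then at most $\int_0^1\rho^{d-4}\log^{n-4}(1/\rho)\,d\rho<\infty$. The $\rho_3$ integral is at most $\int_0^1\max(\rho,r)^{-4}\rho^{d-1}d\rho\le1+\log(1/r)$.

In both cases $\mathbb EW^2\le C\log(1/r)$, which proves the first claim. ∎
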